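\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Q{\mathbb{Q}}
\def\Ic{\mathcal{I}}
\def\Lc{\mathcal{L}}
\def\Gc{\mathcal{G}}
\def\Cc{\mathcal{C}}
\def\Nc{\mathcal{N}}
\def\Oc{\mathcal{O}}
\def\eps{\varepsilon}
\def\tr{\operatorname{tr}}

\begin{document}
\title{Uniqueness and Convergence Rates\\ for Coupled Systems of Variational Inequalities\\ with Star-Shaped Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider coupled systems of variational inequalities whose constraint involves the solution and its gradient, and the associated constrained BSDEs with jumps. The coefficients are Lipschitz and monotone, and the diffusion may degenerate. We prove uniqueness without convexity of the driver when the constraint is star-shaped about a Lyapunov function. For bounded data and a uniformly star-shaped constraint, the solution is $\alpha$-H\"older in space for every $\alpha\le1$ below an explicit threshold, and penalization with parameter $n$ has error $O((\log n/n)^{\alpha/2})$ away from maturity. The threshold cannot be raised in general, and for $\alpha=1$ the logarithm cannot be removed. A monotone scheme with time step $\tau\le c/n^2$ adds an error at most $C(n\tau)^{\alpha/2}$, with $C$ independent of $n$.
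\end{abstract}

\noindent{\bf MSC Classification (2020):} 60H10, 60H30, 35K85, 49L25, 65C30.

\section{Introduction}

Since Pardoux and Peng (1992), backward stochastic differential equations have supplied Feynman-Kac formulas for a growing range of nonlinear problems. These include semilinear systems in Pardoux et al.\ (1997), obstacle problems in El Karoui et al.\ (1997) and quasi-variational inequalities in Kharroubi et al.\ (2010). Elie and Kharroubi (2010) treat the systems
\begin{align}
\min\Big[-\partial_tv_i-\Lc^iv_i-f_i(\cdot,v,\sigma_i^\top Dv_i),\ \min_{j\in\Ic}h_{ij}(\cdot,v_i,v_j,\sigma_i^\top Dv_i)\Big]&=0\quad\text{on }[0,T)\times\R^d,\label{SVI}\\
\min\Big[v_i-g_i,\ \min_{j\in\Ic}h_{ij}(\cdot,v_i,v_j,\sigma_i^\top Dv_i)\Big](T^-,\cdot)&=0\quad\text{on }\R^d,\label{SVIT}
\end{align}
where $i\in\Ic:=\{1,\dots,m\}$ and $\Lc^i:=b_i\cdot D+\frac12\tr(\sigma_i\sigma_i^\top D^2)$. They attach to them the forward process
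\[
dI_s=\int_\Ic(j-I_{s-})\,\mu(ds,dj),\qquad dX_s=b_{I_s}(X_s)\,ds+\sigma_{I_s}(X_s)\,dW_s,\qquad (I_t,X_t)=(i,x),
\]
and the constrained BSDE with jumps
\begin{equation}\label{BSDE}
\begin{gathered}
-dY_s=f_{I_s}(X_s,Y_s+U_s,Z_s)\,ds+dK_s-Z_s\cdot dW_s-\int_\Ic U_s(j)\,\mu(ds,dj),\\
Y_T=g_{I_T}(X_T),\qquad h_{I_{s-}j}(X_s,Y_{s-},Y_{s-}+U_s(j),Z_s)\ge0,\quad j\in\Ic,
\end{gathered}
\end{equation}
with $K$ nondecreasing. Their main result identifies the minimal solution of \eqref{BSDE} with the unique viscosity solution $v$ of \eqref{SVI}-\eqref{SVIT}, for $f$ convex and $h$ concave. They deduce a convergent algorithm based on penalization. They leave open the size of the penalization error, and the effect of the penalty parameter $n$ on the discretization and statistical errors.

This paper removes the convexity assumptions from that result and makes it quantitative. Throughout, the coefficients are Lipschitz and monotone in the sense of {\bf(H0)} below.
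\begin{itemize}
\item Comparison holds with no convexity of $f$ when $h$ is star-shaped about a Lyapunov function $\Lambda$, among functions dominated by a power $\Lambda^q$ with $q<1$ (Theorem \ref{comp}). We ask slightly more of $\Lambda$ than Elie and Kharroubi do, see Remark \ref{remH}. Nonconvex drivers were known to be admissible for switching and impulse obstacles, which contain no gradient, see Hamad\`ene and Morlais (2013) and Perninge (2022).
\item For bounded data and an arbitrary constraint admitting a smooth, uniformly strict supersolution, bounded solutions are unique up to semicontinuous envelopes at all but countably many levels of the constraint (Proposition \ref{generic}).
\item For bounded data and a uniformly star-shaped constraint, $v$ is $\alpha$-H\"older in space for an explicit range of $\alpha\in(0,1]$, and the penalized solutions satisfy
\[
0\le v-v^n\le C\big[(\log n/n)^{\alpha/2}+e^{-cn(T-t)}\big]
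\]
(Theorem \ref{rate}). One may take $\alpha=1$ if $h$ does not depend on $z$ or if $\sigma$ does not depend on $x$. The range of $\alpha$ is optimal up to its endpoint, and the logarithm is needed when $\alpha=1$ (Proposition \ref{sharp}).
\item Under the same assumptions, a monotone variant of the scheme of Elie and Kharroubi, with time step $\tau\le c/n^2$, approximates $v^n$ within $C(n\tau)^{\alpha/2}$ (Theorem \ref{disc}). Away from maturity, the total error is then $O(\tau^{\alpha/4})$ up to a logarithm. We do not estimate the error of least squares regression.
\end{itemize}

The closest error estimates we know concern constraints without gradient. Jakobsen (2006) obtains order $1/2$ for penalization with a given Lipschitz obstacle. Reisinger and Zhang (2020) obtain this order, up to logarithms, for stationary Bellman systems with impulse or switching obstacles. For BSDEs with constrained jumps and a driver independent of the solution, Bernhart et al.\ (2012) reach every order below $1/2$ under assumptions on nearly optimal strategies; their bound on the discretization error grows exponentially in $n^2$. For classical optimal switching, schemes without penalization achieve order $1/2$ in $\tau$ up to a logarithm, which is better than our order in that case, see Gassiat et al.\ (2012) and Labart and Morlais (2026). For a single equation with invertible $\sigma$ and a convex constraint on the gradient, Lipschitz regularity is due to Bouchard et al.\ (2018).

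The usual proof of comparison takes a convex combination with a strict supersolution, as in Bouchard (2009) and Kharroubi et al.\ (2010). We replace it by the change of unknown $u\mapsto(\Lambda-u)^{1/k}$. This change respects the coupling in $h$, and it creates a quadratic gradient term that compensates for the lack of convexity of $f$. Gaining such a term from a change of unknown is a classical device, see Barles (1991) and Kobylanski (2000). The treatment of the components follows Ishii and Koike (1991). Our analysis of the scheme is related to the extremal shift method of Krasovskii and Subbotin (1988), and truncated weights are used to obtain monotonicity as in Chassagneux and Richou (2016).

Section 2 recalls the representation and states the assumptions. Section 3 deals with uniqueness, and Section 4 with the error estimates.

\paragraph{Notation.} $W$ is a $d$-dimensional Brownian motion and $\mu$ an independent Poisson measure on $\R_+\times\Ic$, the mark $j$ having intensity $\lambda_j>0$. The space $\R^m$ carries the maximum norm and the componentwise order, and a scalar added to a vector is added to each component. We set $\langle x\rangle:=(1+|x|^2)^{1/2}$. For $u$ defined on $[0,T)\times\R^d$, $u^*$ and $u_*$ are its upper and lower semicontinuous (usc, lsc) envelopes on $[0,T]\times\R^d$, computed from times $t<T$.

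\section{Constrained BSDEs with jumps}

\subsection{The minimal solution and its penalization}

\noindent{\bf(H0)} For all $i,j\in\Ic$:
\begin{enumerate}
\item[(i)] $b_i$, $\sigma_i$, $g_i$, $f_i(x,y,z)$ and $h_{ij}(x,y,y',z)$ are $L$-Lipschitz in each argument, and $f_i(\cdot,0,0)$ and $h_{ij}(\cdot,0,0,0)$ are bounded.
\item[(ii)] $f_i$ is nondecreasing in $y\in\R^m$.
\item[(iii)] $h_{ij}$ is nonincreasing in $y'$, and $c\mapsto h_{ij}(x,y+c,y'+c,z)$ is nondecreasing.
\end{enumerate}
\noindent{\bf(H1)} For each initial condition, \eqref{BSDE} has a square integrable solution with $Y_s=\tilde v_{I_s}(s,X_s)$, where $\tilde v$ is a deterministic function of linear growth.

\medskip
The penalized BSDE is obtained from \eqref{BSDE} by deleting $K$ and the constraint, and replacing $f$ by
\[
F^n_i(x,y,z):=f_i(x,y,z)+n\sum_j\lambda_j[h_{ij}(x,y_i,y_j,z)]^-,\qquad n\ge0 .
\]
We denote its initial value by $v^n_i(t,x)$. The corresponding system is
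\begin{equation}\label{pen}
-\partial_tv^n_i-\Lc^iv^n_i-F^n_i(\cdot,v^n,\sigma_i^\top Dv^n_i)=0,\qquad v^n(T,\cdot)=g .
\end{equation}

\begin{Definition}
A locally bounded usc (resp.\ lsc) function $u:[0,T]\times\R^d\to\R^m$ is a subsolution (resp.\ supersolution) of \eqref{SVI}-\eqref{SVIT} if the following holds. Whenever $\chi\in C^{1,2}$ touches $u_i$ locally from above (resp.\ below) at $(t,x)$, the left side of \eqref{SVI} if $t<T$, or of \eqref{SVIT} if $t=T$, is $\le0$ (resp.\ $\ge0$) when computed with the values of $u$ and the derivatives of $\chi$. For supersolutions, the inequality $u(T,\cdot)\ge g$ is understood pointwise. A function $u$ is a solution if $u^*$ is a subsolution and $u_*$ is a supersolution.
\end{Definition}

We use the existence part of Elie and Kharroubi (2010), namely their Theorems 2.1 and 3.1 and Propositions 2.1, 2.2 and 3.1. It involves no convexity.

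\begin{Theorem}[Elie and Kharroubi]\label{EK}
Under {\bf(H0)}-{\bf(H1)}, \eqref{BSDE} has a minimal solution. It satisfies $Y_s=v_{I_s}(s,X_s)$ for a function $v$ of linear growth, which is a possibly discontinuous solution of \eqref{SVI}-\eqref{SVIT}. Each $v^n$ is a continuous viscosity solution of \eqref{pen}, and $v^n\uparrow v$ pointwise.
\end{Theorem}

\subsection{Star-shaped constraints}

For $\Lambda\in C^2(\R^d;\R^m)$, set $\Xi_{ij}:=(\Lambda_i,\Lambda_j,\sigma_i^\top D\Lambda_i)$. We call $h$ \emph{star-shaped about $\Lambda$ with margin $\delta$} if $\delta:\R^d\to(0,\infty)$ is continuous and
\begin{equation}\label{star}
h_{ij}\big(x,\theta w+(1-\theta)\Xi_{ij}(x)\big)\ \ge\ \theta h_{ij}(x,w)+(1-\theta)\delta(x)
\end{equation}
for all $i,j,x$, all $w\in\R^{2+d}$ and all $\theta\in[0,1]$.

This holds if each $h_{ij}(x,\cdot)$ is concave and positive at $\Xi_{ij}(x)$. It is preserved by maxima as well as minima of constraints. For instance, the nonconcave constraint $\min(1+y-y',\,1-|z_1|\wedge|z_2|)$ is star-shaped about $0$ with margin $1$. By {\bf(H0)}(iii), adding a positive constant to $\Lambda$ preserves \eqref{star}.

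\medskip
\noindent{\bf(H2$^*$)} $h$ is star-shaped about a positive function $\Lambda$ such that, for some $L'$ and all $i,j$,
\[
\lim_{|x|\to\infty}\Lambda_i(x)=\infty,\qquad \Lambda_j\le L'\Lambda_i,\qquad \Lc^i\Lambda_i+f_i(\cdot,\Lambda,\sigma_i^\top D\Lambda_i)\le L'\Lambda_i .
\]
We denote by $\Cc_\Lambda$ the class of functions $u$ such that $|u_i(t,x)|\le C\Lambda_i(x)^q$ for some $C$ and some $q\in[0,1)$. The error estimates use the following uniform assumption.

\medskip
\noindent{\bf(H3)} $b$, $\sigma$ and $g$ are bounded, and $h$ is star-shaped about some $\Lambda\in C^3_b$ with a constant margin $\delta$.

\begin{Remark}\label{remH3}
Under {\bf(H0)}, Assumption {\bf(H3)} implies {\bf(H1)} and {\bf(H2$^*$)}. Indeed, $\Lambda+Me^{(L+1)(T-t)}$ is a classical supersolution for $M$ large; this uses \eqref{star} only for $\theta=0$. It\^o's formula turns it into a bounded solution of \eqref{BSDE}, in which $K$ jumps at $T$. Since $v\ge v^0$, it follows also that $v$ is bounded. Next, {\bf(H2$^*$)} holds for $\Lambda+M+\beta\log(1+|x|^2)$ with margin $\delta/2$, if $M$ is large and $\beta>0$ is small.
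\end{Remark}

\begin{Remark}\label{remH}
Assumption {\bf(H2)} of Elie and Kharroubi (2010) requires $f$ convex, $h$ concave, and a superlinear $\Lambda$ satisfying $h_{ij}(\cdot,\Xi_{ij})>0$ and the last inequality of {\bf(H2$^*$)}. In exchange for the convexity, we require the components of $\Lambda$ to be comparable. To cover all functions of linear growth, we also need $\Lambda_i\ge c|x|^{p}$ for some $c>0$ and $p>1$.

The monotonicity of $h$ printed in that assumption has to be read as {\bf(H0)}(iii). To see this, take $m=d=1$, $b=g=0$, $\sigma(x)=x$, $f=y$, $h=2-y+z$ and $\Lambda=1+x^2$. Then $0$ is a supersolution and $2$ is a subsolution. Nor can \eqref{star} be reduced to the case $\theta=0$. For $m=1$, $f=g=0$ and $h=(y-1)^+$, every constant in $[0,1]$ is a solution, although $h\ge1$ for $y\ge2$.
\end{Remark}

\section{Uniqueness for coupled systems of variational inequalities}

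\subsection{Estimates at a contact point}

Assume {\bf(H0)}, and fix $\Lambda\in C^2$ and an integer $k\ge1$. For $r\in\R^m$ and $\zeta\in\R^d$, set
\begin{align*}
\tilde f_i(x,r,\zeta)&:=\Lc^i\Lambda_i(x)+f_i\big(x,\Lambda(x)-r,\sigma_i^\top D\Lambda_i(x)+\zeta\big),\\
\tilde h_{ij}(x,r,\zeta)&:=h_{ij}\big(x,\Xi_{ij}(x)+(-r_i,-r_j,\zeta)\big).
\end{align*}
Let $\omega(x,x')$ be the largest of the uniform norms of $\tilde f_i(x,\cdot)-\tilde f_i(x',\cdot)$ and $\tilde h_{ij}(x,\cdot)-\tilde h_{ij}(x',\cdot)$. It tends to $0$ with $x-x'$, locally uniformly.

Let $V$ be usc and $V'$ be lsc, both locally bounded and smaller than $\Lambda$. Put
\[
A_j:=(\Lambda_j-V_j)^{1/k},\qquad A'_j:=(\Lambda_j-V'_j)^{1/k}.
\]
Let $\varphi(t,x,t',x')$ be a positive $C^2$ function. We call $(i,t,x,t',x')$ a \emph{contact point} if all the functions $A'_j(t',x')-A_j(t,x)-\varphi(t,x,t',x')$ are nonpositive near $(t,x,t',x')$, and the one with $j=i$ vanishes there. At such a point we write
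\begin{gather*}
\Delta:=\varphi(t,x,t',x'),\qquad a:=A_i(t,x),\qquad a':=a+\Delta,\qquad\theta:=(a/a')^{k-1},\\
\begin{aligned}
r&:=\Lambda(x)-V(t,x),&\xi&:=\sigma_i(x)^\top D_x\varphi,&\zeta&:=ka^{k-1}\xi,&H_j&:=\tilde h_{ij}(x,r,\zeta),\\
r'&:=\Lambda(x')-V'(t',x'),&\xi'&:=-\sigma_i(x')^\top D_{x'}\varphi,&\zeta'&:=ka'^{k-1}\xi',&H'_j&:=\tilde h_{ij}(x',r',\zeta').
\end{aligned}
\end{gather*}
Note that $\zeta-\theta\zeta'=ka^{k-1}(\xi-\xi')$. The functions
\begin{equation}\label{test}
\chi:=\Lambda_i-\big(a'-\varphi(\cdot,\cdot,t',x')\big)^k,\qquad\chi':=\Lambda_i-\big(a+\varphi(t,x,\cdot,\cdot)\big)^k
\end{equation}
touch $V_i$ from above at $(t,x)$ and $V'_i$ from below at $(t',x')$, respectively. The numbers $H_j$ and $H'_j$ are the corresponding values of the constraint. Finally, with $\Sigma$ the $2d\times d$ matrix obtained by stacking $\sigma_i(x)$ and $\sigma_i(x')$, let
\[
\Gc\varphi:=\partial_t\varphi+\partial_{t'}\varphi+b_i(x)\cdot D_x\varphi+b_i(x')\cdot D_{x'}\varphi+\tfrac12\tr\big(\Sigma\Sigma^\top D^2_{(x,x')}\varphi\big).
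\]

\begin{Lemma}\label{contact}
At a contact point, the following holds.

\noindent{\rm(a)} Under \eqref{star}, $\tilde h_{ij}(x',r,\theta\zeta')\ge\theta H'_j+(1-\theta)\delta(x')$ for all $j$. If $k=1$, then $\theta=1$ and \eqref{star} is not needed.

\noindent{\rm(b)} Let $t,t'<T$, and suppose that one of the following holds:
\begin{itemize}
\item $V$ is a subsolution of \eqref{SVI}, $\min_jH_j>0$, and $V'$ is a supersolution of \eqref{SVI} or of \eqref{pen};
\item $V$ and $V'$ are continuous solutions of \eqref{pen} for the constraints $h-\eps$ and $h-\eps'$, and $H_j-\eps\ge\theta(H'_j-\eps')$ for all $j$.
\end{itemize}
Then
\begin{equation}\label{key}
-\Gc\varphi\le\Big[L+4kL^2+\frac{\theta^{-1}\tilde f_i(x',0,0)^++2L|r'|}{r'_i}\Big]\Delta+\frac{k|\xi-\xi'|^2}{\Delta}+L|\xi-\xi'|+\frac{\omega(x,x')}{ka^{k-1}} .
\end{equation}
\end{Lemma}

\begin{proof}
(a) The function $s\mapsto((s^{1/k}-\Delta)^+)^k$ is convex on $\R_+$. At $s=r'_i$ it has value $r_i$ and slope $\theta$, and at $s=r'_j$ its value is at most $r_j$. It lies above its tangent at $r'_i$, so
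\begin{equation}\label{tangent}
r_i=\theta r'_i-e,\qquad r_j\ge\theta r'_j-e\quad\text{for all }j,\qquad\text{where }e:=a^{k-1}\Delta>0 .
\end{equation}
The two monotonicity properties in {\bf(H0)}(iii) give
\[
\tilde h_{ij}(x',r,\theta\zeta')\ge\tilde h_{ij}(x',\theta r'-e,\theta\zeta')\ge\tilde h_{ij}(x',\theta r',\theta\zeta'),
\]
and we conclude by \eqref{star}.

(b) We apply the theorem of sums (Crandall et al., 1992, Theorem 3.2) to the usc functions $-A_i$ and $A'_i$, in the variables $(t,x)$ and $(t',x')$. For each $\eta>0$, it gives elements of their closed superjets whose first order parts are the derivatives of $\varphi$, and whose spatial second order blocks $M,M'$ satisfy $\operatorname{diag}(M,M')\le D^2_{(x,x')}\varphi+\eta\,\mathrm{Id}$. The viscosity inequalities extend to closed semijets, by semicontinuity of $V,V'$ and monotonicity of $f_i,h_{ij}$ in the components $j\ne i$. The chain rule then yields
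\begin{align*}
-\partial_t\varphi-b_i(x)\cdot D_x\varphi-\tfrac12\tr(\sigma_i\sigma_i^\top(x)M)+\frac{k-1}{2a}|\xi|^2&\le\frac{\tilde f_i(x,r,\zeta)+P}{ka^{k-1}},\\
\partial_{t'}\varphi+b_i(x')\cdot D_{x'}\varphi+\tfrac12\tr(\sigma_i\sigma_i^\top(x')M')+\frac{k-1}{2a'}|\xi'|^2&\ge\frac{\theta\tilde f_i(x',r',\zeta')+\theta P'}{ka^{k-1}} .
\end{align*}
Here $P=P'=0$ in the first case. In the second case $P,P'$ are the penalty terms, and $P\le\theta P'$. We subtract and let $\eta\to0$:
\begin{equation}\label{sub}
-\Gc\varphi+\frac{k-1}2\Big(\frac{|\xi|^2}a-\frac{|\xi'|^2}{a'}\Big)\le\frac{\tilde f_i(x,r,\zeta)-\theta\tilde f_i(x',r',\zeta')}{ka^{k-1}} .
\end{equation}
By the Cauchy-Schwarz inequality, $|\xi'|^2/(a+\Delta/2)\le|\xi|^2/a+2|\xi-\xi'|^2/\Delta$. Hence
\begin{equation}\label{gain}
\frac{|\xi|^2}a-\frac{|\xi'|^2}{a'}\ge\frac{\Delta|\xi'|^2}{2a'^2}-\frac{2|\xi-\xi'|^2}\Delta .
\end{equation}
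For the right side of \eqref{sub}, {\bf(H0)} and \eqref{tangent} give
\begin{align*}
\tilde f_i(x,r,\zeta)&\le\tilde f_i(x',\theta r',\theta\zeta')+Le+Lka^{k-1}|\xi-\xi'|+\omega(x,x'),\\
\tilde f_i(x',\theta r',\theta\zeta')-\theta\tilde f_i(x',r',\zeta')&\le(1-\theta)\big[\tilde f_i(x',0,0)+2\theta L(|r'|+|\zeta'|)\big].
\end{align*}
The second line follows from the identity $F(\theta w)-\theta F(w)=\theta[F(\theta w)-F(w)]+(1-\theta)F(\theta w)$. Now $ka^{k-1}=\theta ka'^{k-1}$ and $1-\theta\le(k-1)\Delta/a'$. The contribution of $|\zeta'|$ to \eqref{sub} is therefore at most
\[
2L(k-1)\Delta\frac{|\xi'|}{a'}\le(k-1)\Delta\Big(\frac{|\xi'|^2}{4a'^2}+4L^2\Big).
\]
Its quadratic part is cancelled by \eqref{gain}. The remaining terms give \eqref{key}, since $a'^k=r'_i$.
\end{proof}

\subsection{Comparison without convexity}

\begin{Theorem}\label{comp}
Assume {\bf(H0)} and {\bf(H2$^*$)}. If $V\in\Cc_\Lambda$ is a subsolution and $V'\in\Cc_\Lambda$ a supersolution of \eqref{SVI}-\eqref{SVIT}, then $V\le V'$ on $[0,T]\times\R^d$.

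If in addition {\bf(H1)} holds and $\Lambda_i\ge c|x|^p$ for some $c>0$ and $p>1$, then $v$ is continuous on $[0,T)\times\R^d$ and is the only solution in $\Cc_\Lambda$. Under {\bf(H0)} and {\bf(H3)}, $v$ is continuous on $[0,T)\times\R^d$ and is the only bounded solution.
\end{Theorem}

\begin{proof}
After adding a constant to $\Lambda$ and enlarging $L'$, we have $|V_i|,|V'_i|\le\min(\Lambda_i/2,C\Lambda_i^q)$. Choose $k\ge2$ with $q+1/k<1$. Then $|A'_i-A_i|(t,x)\le C\Lambda_i(x)^{q+1/k-1}$, which tends to $0$ as $|x|\to\infty$. Set $\gamma:=1+L+4kL^2+8L'+6LL'$, and suppose that
\[
N_*:=\sup_{i,t,x}e^{\gamma t}(A'_i-A_i)(t,x)>0 .
\]
This supremum is attained, and the maximizing $x$ all lie in the interior of some closed ball $\Oc$. For $\eta>0$, let
\[
\psi:=e^{-\gamma t}(1+\pi),\qquad\pi:=\eta^{-1}|x-x'|^2+\eta^{-2}\big((t'-t+\eta^3)^2+\eta^6\big)^{1/2}.
\]
Let $N$ be the maximum of $(A'_i(t',x')-A_i(t,x))/\psi$ over $\Ic\times([0,T]\times\Oc)^2$, and let $(i,t,x,t',x')$ be a maximizer.

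We have $N\ge N_*/(1+\sqrt2\eta)$, so $\pi$ stays bounded at the maximizers. Along a sequence $\eta\to0$, the index $i$ is constant, and $(t,x)$ and $(t',x')$ have a common limit $(\bar t,\bar x)$. By semicontinuity,
\[
N_*\le\liminf N\le\limsup N(1+\pi)\le e^{\gamma\bar t}(A'_i-A_i)(\bar t,\bar x)\le N_* .
\]
Thus $\pi\to0$, the point $\bar x$ is interior to $\Oc$, and $V_i(t,x)\to V_i(\bar t,\bar x)>V'_i(\bar t,\bar x)$. For small $\eta$ we have a contact point for $\varphi:=N\psi$. Moreover $\Delta$ and $1-\theta$ stay bounded away from $0$, and $|\xi-\xi'|\le C\pi\to0$.

Since $V'$ is a supersolution, $H'_j\ge0$. Lemma \ref{contact}(a) gives
\begin{equation}\label{strict}
H_j\ge(1-\theta)\delta(x')-\omega(x,x')-Lka^{k-1}|\xi-\xi'|>0
\end{equation}
for all $j$ and small $\eta$. If $t=T$ along a subsequence, then $V_i(T,x)\le g_i(x)$. In the limit, $V_i(T,\bar x)\le g_i(\bar x)\le V'_i(T,\bar x)$, which is false. Hence $t<T$. Testing $V_i$ with the function $\chi$ of \eqref{test} now gives $-\partial_t\varphi\le C/\eta$. If $t'=T$, then $-\partial_t\varphi\ge Ne^{-\gamma T}\eta^{-2}/\sqrt2$. So $t'<T$ as well, for small $\eta$.

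We may therefore apply Lemma \ref{contact}(b). For small $\eta$ we have $\theta\ge r_i/r'_i\ge1/4$, so the bracket in \eqref{key} is at most $\gamma-1$ by {\bf(H2$^*$)}. Since $b$ and $\sigma$ are Lipschitz, $-\Gc\varphi\ge\gamma\Delta-C\pi$. It follows that $\Delta\to0$, a contradiction.

The last two assertions follow from Theorem \ref{EK} and Remark \ref{remH3}.
\end{proof}

\subsection{Constraints of arbitrary shape}

Without \eqref{star}, uniqueness can fail by Remark \ref{remH}. It does so only at exceptional levels of the constraint.

\begin{Proposition}\label{generic}
Assume {\bf(H0)}, and assume {\bf(H3)} with \eqref{star} required only for $\theta=0$. For $\eps<\delta$, let $v^{[\eps]}$ be the function given by Theorem \ref{EK} for the constraint $h-\eps$. For all $\eps<\delta$ outside a countable set, every bounded solution $u$ of \eqref{SVI}-\eqref{SVIT} with constraint $h-\eps$ satisfies $u_*=(v^{[\eps]})_*$ and $u^*=(v^{[\eps]})^*$.
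\end{Proposition}

\begin{proof}
By Remark \ref{remH3}, $v^{[\eps]}$ exists and is bounded. Let $V$ be a bounded subsolution at level $\eps$, and $\bar V$ a bounded supersolution at a level $\eps'>\eps$. For $\gamma_0$ large and all small $\beta>0$, the function
\[
V':=\bar V+\beta e^{\gamma_0(T-t)}\big(1+\log(1+|x|^2)\big)
\]
is a supersolution at level $(\eps+\eps')/2$, by {\bf(H0)}. We have $V<V'$ outside the interior of some ball $\Oc$.

We repeat the previous proof for $h-\eps$, with $k=1$ and with $\Lambda$ a constant exceeding $V+1$ and $V'+1$ on $[0,T]\times\Oc$. Then $A'-A=V-V'$. The bracket in \eqref{key} is bounded on $\Oc$, and we take $\gamma$ larger than its bound. In \eqref{strict}, the term $(1-\theta)\delta(x')$ is replaced by $(\eps'-\eps)/2$. We obtain $V\le V'$, and $V\le\bar V$ as $\beta\to0$.

Hence $v^{[\eps]}$ is nondecreasing in $\eps$, and $v^{[\eps_1]}\le u\le v^{[\eps_2]}$ on $[0,T)\times\R^d$ whenever $\eps_1<\eps<\eps_2<\delta$. Consider the infimum and the supremum of $v_i^{[\eps]}$ over the trace on $[0,T)\times\R^d$ of an open box with rational vertices. These form a countable family of monotone functions of $\eps$. At a common continuity point, $u$ has the same infima and suprema as $v^{[\eps]}$, and hence the same envelopes.
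\end{proof}

\section{Numerical approximation}

In this section {\bf(H0)} and {\bf(H3)} hold. Adding a constant to $\Lambda$ if necessary, we assume that $\Lambda\ge v$, and we set
\[
R:=\sup_{i,t,x}\big(\Lambda_i(x)-v^0_i(t,x)\big)<\infty .
\]
Let $\ell\ge0$ be such that, for some $C$ and all values of the arguments,
\begin{equation}\label{ell}
|h_{ij}(x,y,y',\sigma_i(x)^\top p)-h_{ij}(x',y,y',\sigma_i(x')^\top p)|\le(C+\ell|p|)\,|x-x'| .
\end{equation}
The value $\ell=L^2$ is always admissible. So is $\ell=0$ if $h$ does not depend on $z$, or if each $\sigma_i$ is constant. We fix an exponent
\begin{equation}\label{alpha}
\alpha\in(0,1]\quad\text{such that}\quad\alpha\ell R<\delta .
\end{equation}
Constants $C$ may depend on the data and on $\alpha$, but never on $n$ or on the time step.

\subsection{The penalization error}

We call $g$ \emph{compatible} if $h_{ij}(\cdot,g_i,g_j,\sigma_i^\top Dg_i)\ge0$ in the viscosity sense, for all $i,j$.

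\begin{Theorem}\label{rate}
Assume {\bf(H0)}, {\bf(H3)} and \eqref{alpha}. There are $C,c>0$ such that, for $t,t'<T$, $x,x'\in\R^d$ and $n\ge3$,
\begin{align}
|v(t,x)-v(t',x')|&\le C\big(|x-x'|^\alpha+|t-t'|^{\alpha/2}\big),\label{holder}\\
0\le v(t,x)-v^n(t,x)&\le C\big[(\log n/n)^{\alpha/2}+e^{-cn(T-t)}\big].\label{pene}
\end{align}
If $g$ is compatible, then $0\le v-v^n\le Cn^{-\alpha/2}$.
\end{Theorem}

We first specialize Lemma \ref{contact}. We add a small constant to $\Lambda$ and to $R$, so that \eqref{alpha} still holds and $\Lambda-v\ge2r_0$ for some $r_0>0$. We then fix $k\ge2$ such that $\alpha\ell Rk/(k-1)<\delta$.

\begin{Lemma}\label{unif}
There are $c_0,C>0$ such that the following holds for all large $N_0$. Suppose that the components of $\Lambda-V$ and $\Lambda-V'$ take values in $[r_0,R]$, and that a contact point satisfies
\begin{equation}\label{small}
|x-x'|\,|D_x\varphi|\le\alpha\Delta,\qquad|x-x'|+|D_x\varphi+D_{x'}\varphi|\le2\Delta/N_0 .
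\end{equation}
Then $H_j\ge\theta H'_j+c_0\Delta$ for all $j$. If Lemma \ref{contact}{\rm(b)} applies, then also $-\Gc\varphi\le C\Delta$.
\end{Lemma}

\begin{proof}
From $a'^{k-1}-a^{k-1}\ge(k-1)a^{k-2}\Delta$ and $a^k\le a'^k\le R$, we get
\[
1-\theta\ge(k-1)a^{k-1}\Delta/R\ge\Delta/C .
\]
For $p:=ka^{k-1}D_x\varphi$, this gives $|p|\,|x-x'|\le\alpha R\frac k{k-1}(1-\theta)$. Moreover, $\zeta=\sigma_i(x)^\top p$ and $|\sigma_i(x')^\top p-\theta\zeta'|\le C|D_x\varphi+D_{x'}\varphi|$. By \eqref{ell} and Lemma \ref{contact}(a),
\[
H_j\ge\theta H'_j+\Big(\delta-\frac{\alpha\ell Rk}{k-1}\Big)(1-\theta)-\frac{C\Delta}{N_0},
\]
which proves the first claim. The second follows from \eqref{key}, because $|\xi-\xi'|\le C\Delta$ and $\omega(x,x')\le C|x-x'|\le C\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Take $V=v^*$ and $V'=v^n$. We use a small constant $c\in(0,1]$ and large constants $\kappa\ge2/c$, $M\ge1$, $\gamma$ and $N_0\ge1+R^{1/k}$. In Steps 1 to 4, $C$ does not depend on them. Set $(\rho,\iota):=(\kappa\log n/n,1)$ in general, and $(\rho,\iota):=(\kappa/n,0)$ if $g$ is compatible. For $0<\beta\le\rho^{\alpha/2}/N_0$, define
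\[
\Theta:=|x-x'|^2+M\big((t'-t+2\rho)^2+\rho^2\big)^{1/2},\qquad
\psi:=e^{\gamma(T-t)}\big(\Theta^{\alpha/2}+\iota e^{-cn(T-t')}+\beta\langle x'\rangle\big).
\]
We claim that $N:=\sup\,(A'_i(t',x')-A_i(t,x))/\psi$ is at most $N_0$.

Suppose not. The numerator is bounded and usc, and $\psi$ tends to infinity with $|x|+|x'|$. So the supremum is attained, at a contact point for $\varphi:=N\psi$. At this point put $\bar N:=Ne^{\gamma(T-t)}$. We have $\bar N\Theta^{\alpha/2}\le\Delta\le R^{1/k}$, and hence
\[
M\rho\le\Theta\le1,\qquad\Theta^{1/2}\le\Theta^{\alpha/2}\le\Delta/N_0,\qquad\bar N\beta\le\Delta/N_0 .
\]
Thus \eqref{small} holds. Let $\Gamma:=\bar N\Theta^{\alpha/2-1}$, so that $1\le\Gamma\le M\Gamma\le\Delta/\rho$. The space derivatives of $\varphi$ satisfy
\[
|D^2\varphi|\le C\Gamma,\qquad|D\varphi|^2\le C(\bar N^2\Theta^{\alpha-1}+1)\le C\Gamma .
\]
The first and second space derivatives of the test functions \eqref{test} are therefore bounded by $C\Gamma$ at the contact point.

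\smallskip\noindent{\bf Step 1.} \emph{The constraint is inactive for $V$.} If $t'<T$, we test \eqref{pen} with $\chi'$. Since $\partial_{t'}\varphi\le M\Gamma+cn\Delta$, we find
\[
n\lambda_j[H'_j]^-\le C(M\Gamma+cn\Delta),\qquad\text{hence}\qquad[H'_j]^-\le C(\kappa^{-1}+c)\Delta\le c_0\Delta/2
\]
for $c$ small. If $t'=T$, then $\iota=0$, because otherwise $\Delta\ge N_0>R^{1/k}$. In that case $H'_j\ge0$ by compatibility. In both cases, Lemma \ref{unif} gives $\min_jH_j>0$.

\smallskip\noindent{\bf Step 2.} \emph{We have $t<T$.} Otherwise $V_i(T,x)\le g_i(x)$ by Step 1, and $T-t'\le3\Theta$. The standard a priori estimate for the unpenalized BSDE gives $v^n\ge v^0\ge g-C\sqrt{T-t'}$ at $(t',x')$. Therefore
\[
\Delta\le C(r'_i-r_i)\le C\big(|x-x'|+\sqrt{T-t'}\big)\le C\Delta/N_0,
\]
which is impossible for $N_0$ large.

\smallskip\noindent{\bf Step 3.} \emph{We have $t'<T-\rho$.} By Steps 1 and 2, testing $V_i$ with $\chi$ gives $-\partial_t\varphi\le C\Gamma$. If $t'\ge T-\rho$, then $t'-t+2\rho\ge\rho$, and so $-\partial_t\varphi\ge\alpha M\Gamma/(2\sqrt2)$. This is impossible for $M$ large.

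\smallskip\noindent{\bf Step 4.} \emph{Contradiction.} Lemma \ref{contact}(b) now applies, and $-\Gc\varphi\le C\Delta$ by Lemma \ref{unif}. On the other hand, $\Theta$ depends only on $t-t'$ and $x-x'$, and $b,\sigma$ are bounded and Lipschitz. Together with Step 3, this gives
\[
-\Gc\varphi\ge(\gamma-C)\Delta-\iota\bar Ncne^{-cn\rho}.
\]
If $\iota=1$, then $cne^{-cn\rho}\le1/n\le\rho\le\Theta^{\alpha/2}$, so the last term is at most $\Delta$. For $\gamma$ large we reach a contradiction.

\smallskip
The claim is proved. Letting $\beta\to0$ and returning to the original unknowns, we obtain
\[
v^*_i(t,x)-v^n_i(t',x')\le C\big(|x-x'|^\alpha+|t-t'|^{\alpha/2}+\rho^{\alpha/2}+\iota e^{-cn(T-t')}\big).
\]
The error bounds follow by taking $(t',x')=(t,x)$, and \eqref{holder} follows by letting $n\to\infty$.
\end{proof}

\subsection{Optimality of the rate}

\begin{Proposition}\label{sharp}
Each of the following occurs for some data satisfying {\bf(H0)} and {\bf(H3)}, with $f=0$ and $h$ affine in $(y,y',z)$, and for some $c>0$.
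\begin{enumerate}
\item[(i)] $\ell=0$, and $|v-v^n|(t,0)\ge c(\log n/n)^{1/2}$ for each $t<T$ and all large $n$.
\item[(ii)] $\ell=0$, $g$ is compatible, and $\sup|v-v^n|\ge cn^{-1/2}$ for all large $n$.
\item[(iii)] For any given $0<\alpha_0<\alpha_1\le1$: $\delta/(\ell R)=\alpha_0$, the function $v$ is not H\"older in $x$ of any order above $\alpha_1$, and $|v-v^n|(t,0)\ge cn^{-\alpha_1/2}$ for all $t<T$ and $n\ge1$.
\end{enumerate}
\end{Proposition}

In particular, no positive order of convergence is valid for all gradient dependent constraints, even affine ones.

\begin{proof}
In all three examples $\lambda_j=1$, $\Lambda=0$, and $\delta=1$ is admissible. Let $\phi(s):=\E[|W_s|\wedge1]$ for a scalar Brownian motion. This function is increasing, and of order $\sqrt s$ near $0$.

(i) Consider the switching problem with $d=1$, $m=2$, $b=0$, $\sigma_1=0$, $\sigma_2=1$, $h_{ij}=1+y-y'$, $g_1=-2$ and $g_2=-(|x|\wedge1)$. The penalized solution satisfies $v^n_1\le-1\le v^n_2=\E g_2(x+W_{T-t})$. The function $e(s):=-1-v^n_1(T-s,0)$ solves
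\[
e'=-n(e-\phi)^+,\qquad e(0)=1 .
\]
For $0<s_0\le s$, it follows that $\min(\exp(-ns_0),\phi(s_0))\le e(s)\le\phi(s_0)+\exp(-ns_0)$. The upper bound shows that $v_1(t,0)=-1$ for $t<T$. The lower bound with $s_0=\log n/(4n)$ gives the claim.

(ii) Take $m=d=1$, $b=0$, $\sigma=1$, $g=-1-(|x|\wedge1)$ and $h=y-g(x)$. Then $g\le v\le-1$, so $v(t,0)=-1$. The function $e:=-1-v^n\ge0$ satisfies $-\partial_te-\frac12D^2e+ne\ge0$. Hence $e(T-1/n,0)\ge\exp(-1)\phi(1/n)$.

(iii) Let $d=3$, $m=2$, $\eta\in(0,1)$ and $w(x):=(|x|\wedge1)^{\alpha_1}$. Let $b_1(x):=x(1-|x|)^+$, and let $\sigma_1$ have first column $b_1$ and other columns $0$. Take $b_2=0$, $\sigma_2=\mathrm{Id}$, $g_1=-1-\eta$, $g_2=-1-2\eta$ and
\[
h_{11}=1+y+\eta(|x|\wedge1)^{1+\alpha_1}-z_1/\alpha_1,\qquad h_{21}=1+(y-y')/\eta,\qquad h_{12}=h_{22}=1 .
\]
Here $v\le0$, $v^0=g$ and $b_1$ is $1$-Lipschitz. Thus $R=1+2\eta$ and $\ell=1/\alpha_1$. We choose $\eta$ with $\alpha_1/(1+2\eta)\ge\alpha_0$, and then decrease $\delta$ so that $\delta/(\ell R)=\alpha_0$.

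The first line of the system involves only $v_1$. Along the function $-1-\eta w\ge g_1$, the constraint $h_{11}$ vanishes identically. For $0<|x|<1$,
\[
\Lc^1w=\alpha_1w\,(1-|x|)\big[1+\tfrac12(\alpha_1-1)(1-|x|)\big]\ge0,
\]
and $b_1,\sigma_1$ vanish at all other points. So $-1-\eta w$ is a solution of the first line, and $v_1=-1-\eta w$ for $t<T$ by Theorem \ref{comp}. This proves the statement on regularity. The constraint $h_{21}$ then gives $v_2(t,0)\ge-1-\eta$.

Since $v^n_1\le v_1$, the function $e:=-1-\eta-v^n_2$ is a supersolution of
\[
-\partial_te-\tfrac12\tr D^2e+\frac n\eta(e-\eta w)^+=0,\qquad e(T,\cdot)=\eta .
\]
Let $\varrho^2:=\eta/(8n)$ and $\underline e(x):=\eta\varrho^{\alpha_1}\big[1-\frac12(1+|x|^2/\varrho^2)^{-1/2}\big]\le\eta$. In dimension three,
\[
\tfrac12\tr D^2\underline e=6n\varrho^{\alpha_1}(1+|x|^2/\varrho^2)^{-5/2}>0 .
\]
For $|x|\le\varrho$, this is at least $n\varrho^{\alpha_1}\ge n\underline e/\eta$. For $|x|\ge\varrho$, we have $\underline e\le\eta w$. So $\underline e$ is a classical subsolution, and the maximum principle gives $(v_2-v^n_2)(t,0)\ge e(t,0)\ge\eta\varrho^{\alpha_1}/2$.
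\end{proof}

\subsection{The discretization error}

Let $\tau>0$ with $T/\tau$ an integer, and let $G$ be a standard Gaussian vector in $\R^d$. Fix a bounded map $\varpi:\R^d\to\R^d$ with $\E\varpi(G)=0$ and $\E[G\varpi(G)^\top]=\mathrm{Id}$. For instance, truncate each coordinate at $\pm1$ and rescale. For bounded measurable $w:\R^d\to\R^m$, define
\begin{gather*}
X^x_j:=x+b_j(x)\tau+\sigma_j(x)\sqrt\tau\,G,\qquad\bar y_j:=\E\,w_j(X^x_j),\qquad\bar z_i:=\tau^{-1/2}\,\E[w_i(X^x_i)\varpi(G)],\\
(Sw)_i(x):=\bar y_i+\tau F^n_i(x,\bar y,\bar z_i).
\end{gather*}
The scheme is $\bar v^{n,\tau}(T,\cdot):=g$ and $\bar v^{n,\tau}(t,\cdot):=S\bar v^{n,\tau}(t+\tau,\cdot)$ on the time grid. It differs from that of Elie and Kharroubi (2010) mainly in two ways. The Gaussian weight is truncated, and the jump component is computed as $\bar y_j-\bar y_i$, with the regime frozen during each step, instead of through a Poisson weight.

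\begin{Theorem}\label{disc}
Assume {\bf(H0)}, {\bf(H3)} and \eqref{alpha}. There are $C,c_1>0$ such that, if $n\ge1$ and $n^2\tau\le c_1$, then
\[
|v^n(t,x)-\bar v^{n,\tau}(t,x)|\le C(n\tau)^{\alpha/2}
\]
for all grid times $t$ and all $x\in\R^d$.
\end{Theorem}

The one-step errors that carry a factor $n$ will be absorbed by a small shift of the constraint. Let $v^{n,\eps}$ be the penalized solution for the constraint $h-\eps$. For $\eps<\delta$ this constraint still satisfies {\bf(H3)}, and $v^{n,\eps}\ge v^0$.

\begin{Lemma}\label{shift}
There are $\eps_0,C>0$ such that, for all $n$, $t$, $x$, $x'$ and $|\eps|,|\eps'|\le\eps_0$,
\[
|v^{n,\eps}(t,x)-v^{n,\eps'}(t,x')|\le C\big(|x-x'|^\alpha+|\eps-\eps'|\big).
\]
\end{Lemma}

\begin{proof}
Suppose first that $V:=v^{n,\eps}$ and $V':=v^{n,\eps'}$ are at most $\Lambda-r_0$. For $\rho,\eta>0$ and $0<\beta\le\rho^{\alpha/2}/N_0$, define $N$ as in the proof of Theorem \ref{rate}, now with
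\[
\psi:=e^{\gamma(T-t)}\big((|x-x'|^2+\rho)^{\alpha/2}+|\eps-\eps'|+\beta\langle x'\rangle+|t-t'|^2/\eta\big).
\]
If $N>N_0$, we obtain in the same way a contact point satisfying \eqref{small}. It lies in a compact set independent of $\eta$, and
\[
|\eps-\eps'|\le\Delta/N_0,\qquad|t-t'|^2\le\eta,\qquad\Delta\ge\rho^{\alpha/2}.
\]
If $t$ or $t'$ equals $T$, the continuity of $V,V'$ and their common terminal value give $\Delta\le C\Delta/N_0+o(1)$ as $\eta\to0$. So $t,t'<T$ for $N_0$ large and $\eta$ small. By Lemma \ref{unif} and $1-\theta\le C\Delta$,
\[
H_j-\eps-\theta(H'_j-\eps')\ge(c_0-N_0^{-1}-C\eps_0)\Delta\ge0
\]
for $N_0$ large and $\eps_0$ small. The second case of Lemma \ref{contact}(b) applies, so $(\gamma-C)\Delta\le-\Gc\varphi\le C\Delta$. This is false for $\gamma$ large. Hence $N\le N_0$ for small $\eta$. The estimate follows by taking $t=t'$, letting $\beta\to0$ and then $\rho\to0$, and exchanging $V$ and $V'$.

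It remains to remove the initial assumption. For fixed $n$, the map $\eps\mapsto v^{n,\eps}$ is continuous for the uniform norm, by stability of Lipschitz BSDEs, and $v^{n,0}\le\Lambda-2r_0$. As long as $v^{n,\eps}\le\Lambda-r_0$, the estimate gives $v^{n,\eps}\le\Lambda-2r_0+C\eps_0$. If $C\eps_0<r_0$, the assumption therefore holds for all $|\eps|\le\eps_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{disc}]
Let $c_1\le1$ and $\varrho:=\sqrt{n\tau}\in[\sqrt\tau,\sqrt{c_1}]$.

\smallskip\noindent{\bf Step 1.} \emph{Stability.} The function $F^n_i$ is $Cn$-Lipschitz, and nondecreasing in $y_j$ for $j\ne i$. If $w\le w'$ and $c_1$ is small, then
\[
(Sw'-Sw)_i(x)\ge(1-Cn\tau-Cn\sqrt\tau)\,\E[(w'_i-w_i)(X^x_i)]\ge0 .
\]
By {\bf(H0)}(iii), $S(w+M)\le Sw+(1+L\tau)M$ for constants $M\ge0$. Hence, for all $w,w'$,
\begin{equation}\label{stab}
\sup(Sw-Sw')^+\le(1+L\tau)\sup(w-w')^+ .
\end{equation}

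\noindent{\bf Step 2.} \emph{Regularization.} Let $u:=v^{n,\eps}$ with $0<|\eps|\le\eps_0$. The constants below do not depend on $\eps$. Fix $i$, and view the $i$-th line of the penalized system as a scalar equation, whose driver contains $u(s,x)$ as a given function. This driver is continuous, Lipschitz in $z$, and uniformly continuous in $x$, uniformly in $(s,z)$. Such an equation has a unique bounded continuous viscosity solution, and it is given by the associated Brownian BSDE (Barles et al., 1997). Thus, if $X$ now denotes the diffusion with coefficients $b_i,\sigma_i$ started from $(t,x)$,
\begin{equation}\label{frozen}
-du_i(s,X_s)=\Big(f_i+n\sum_j\lambda_j[h_{ij}-\eps]^-\Big)\big(X_s,u(s,X_s),Z_s\big)\,ds-Z_s\cdot dW_s .
\end{equation}
The driver can be written $O(n)+\beta_s\cdot Z_s$ with $|\beta_s|\le Cn$. Under any Girsanov measure $\Q$ whose drift is bounded by $Cn$,
\begin{equation}\label{mom}
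\E^\Q|X_s-x|^2\le C(\tau+n^2\tau^2)\le C\tau,\qquad t\le s\le t+\tau .
\end{equation}
With Lemma \ref{shift}, this gives $|u(t,x)-u(s,x)|\le C(\tau^{\alpha/2}+n\tau)\le C\varrho^\alpha$ for such $s$.

Let $\Pi(x):=\varrho^{\alpha-2}|x|^2$, and set
\[
\hat u_j(t,x'):=\begin{cases}\sup_x\,[u_j(t,x)-\Pi(x-x')]&\text{if }\eps<0,\\ \inf_x\,[u_j(t,x)+\Pi(x-x')]&\text{if }\eps>0.\end{cases}
\]
By Lemma \ref{shift}, the optimizers satisfy $|x-x'|\le C\varrho$, and $|\hat u-u|\le C\varrho^\alpha$.

Fix a grid time $t<T$, a point $x'$, and an optimizer $x$ for $\hat u_i(t,x')$. Put $p:=D\Pi(x-x')$ if $\eps<0$, and $p:=-D\Pi(x-x')$ if $\eps>0$. Then $|p|\le C\varrho^{\alpha-1}$. For $\nu\in[0,1]^m$, let
\[
\Phi(\nu):=\Big(f_i-n\sum_j\lambda_j\nu_jh_{ij}\Big)\big(x,u(t,x),\sigma_i(x)^\top p\big),\qquad\mathsf n(\nu):=1+n\sum_j\lambda_j\nu_j .
\]

\noindent{\bf Step 3.} \emph{One step of the BSDE.} Let $(\nu_s)$ be a progressive process with values in $[0,1]^m$. In \eqref{frozen} we have $[h_{ij}-\eps]^-\ge-\nu_{s,j}(h_{ij}-\eps)$. Equality holds for the \emph{exact} choice $\nu_{s,j}=\mathbf 1_{\{h_{ij}<\eps\}}$. After this substitution, the driver equals
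\[
\Phi(\nu_s)+\eps(\mathsf n(\nu_s)-1)+\beta_s\cdot\big(Z_s-\sigma_i(x)^\top p\big)+\mathsf n(\nu_s)\,O\big(\varrho^\alpha+|X_s-x|^\alpha+|X_s-x|\big),
\]
with $|\beta_s|\le L\mathsf n(\nu_s)$. Let $\Q$ be the measure under which $W-\int\beta_s\,ds$ is a Brownian motion, and let $\sqrt\tau\,G$ be the increment of this Brownian motion on $[t,t+\tau]$. With integrals taken over $[t,t+\tau]$, set
\[
\bar\nu:=\tau^{-1}\E^\Q\!\int\nu_s\,ds,\qquad\Nc:=\tau\,\mathsf n(\bar\nu)\in[\tau,C\varrho^2],\qquad J:=X_{t+\tau}-X^x_i .
\]
The elementary bound $|w|^\alpha+\varrho^{\alpha-1}|w|\le2(\varrho^\alpha+\varrho^{\alpha-2}|w|^2)$, together with \eqref{mom} and $\mathsf n\le Cn$, gives
\[
\E^\Q\!\int\mathsf n(\nu_s)\big(|X_s-x|^\alpha+\varrho^{\alpha-1}|X_s-x|\big)\,ds\le C(\varrho^\alpha\Nc+\varrho^{\alpha-2}n\tau^2)\le C\varrho^\alpha\Nc .
\]
Writing out the dynamics of $X$ under $\Q$, we then find
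\[
\E^\Q|J|^2\le C(\tau^2+n\tau\Nc)\le C\varrho^2\Nc,\qquad p\cdot\E^\Q J=\E^\Q\!\int\beta_s\cdot\sigma_i(x)^\top p\,ds+O(\varrho^\alpha\Nc).
\]
Taking $\Q$-expectations in \eqref{frozen} yields
\begin{equation}\label{cont}
u_i(t,x)\ge\E^\Q\big[u_i(t+\tau,X^x_i+J)-p\cdot J\big]+\tau\Phi(\bar\nu)+\eps(\Nc-\tau)+O(\varrho^\alpha\Nc),
\end{equation}
with equality for the exact choice of $\nu$.

\smallskip\noindent{\bf Step 4.} \emph{One step of the scheme.} Let $w:=\hat u(t+\tau,\cdot)$, and compute $\bar y,\bar z_i$ at the point $x'$. By Step 2, $|\bar y-u(t,x)|\le C\varrho^\alpha$ and $|(\sigma_i(x)-\sigma_i(x'))^\top p|\le C\varrho^\alpha$. For any $\bar\nu\in[0,1]^m$, with $\Nc:=\tau\,\mathsf n(\bar\nu)$, we get
\[
\tau F^n_i(x',\bar y,\bar z_i)\ge\tau\Phi(\bar\nu)+\tau\beta\cdot\big(\bar z_i-\sigma_i(x')^\top p\big)+O(\varrho^\alpha\Nc)
\]
for a vector $\beta$ with $|\beta|\le L\mathsf n(\bar\nu)$. Equality holds for the exact choice $\bar\nu_j=\mathbf 1_{\{h_{ij}(x',\bar y_i,\bar y_j,\bar z_i)<0\}}$. Moreover,
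\[
\bar y_i+\tau\beta\cdot\bar z_i=\E\big[w_i(X^{x'}_i)\big(1+\sqrt\tau\,\beta\cdot\varpi(G)\big)\big].
\]
For $c_1$ small, $1+\sqrt\tau\,\beta\cdot\varpi$ is a probability density with respect to the Gaussian law. The law it defines has mean $\sqrt\tau\beta$, and its relative entropy is at most $\tau\E(\beta\cdot\varpi(G))^2$. By Talagrand (1996), the squared quadratic transport distance to the standard Gaussian law is at most twice the relative entropy. So there is a vector $G'$ with this law, coupled with $G$, such that $\E|G'-G|^2\le C\tau|\beta|^2$. The vector $J':=\sigma_i(x')\sqrt\tau(G'-G)$ satisfies $\E J'=\tau\sigma_i(x')\beta$ and $\E|J'|^2\le C\Nc^2\le C\varrho^2\Nc$. We obtain
\begin{equation}\label{discr}
(Sw)_i(x')\ge\E\big[w_i(X^{x'}_i+J')-p\cdot J'\big]+\tau\Phi(\bar\nu)+O(\varrho^\alpha\Nc),
\end{equation}
with equality for the exact choice of $\bar\nu$.

\smallskip\noindent{\bf Step 5.} \emph{Comparison of the two steps.} If $\eps<0$, we take the exact $\nu$ in \eqref{cont}, and its average $\bar\nu$ in \eqref{discr}. If $\eps>0$, we take the exact $\bar\nu$ in \eqref{discr}, and $\nu\equiv\bar\nu$ in \eqref{cont}. In both cases, $\Phi(\bar\nu)$ and $\Nc$ are the same in the two formulas. We realize $(G,J)$ and $(G,J')$ on one probability space with the same $G$. Since $\Pi$ is quadratic and $|x-x'|\le C\varrho$,
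\[
\E\,\Pi\big(X^x_i+J-X^{x'}_i-J'\big)\le\Pi(x-x')+D\Pi(x-x')\cdot\E[J-J']+C\varrho^\alpha\Nc .
\]
We subtract \eqref{cont} and \eqref{discr}, and bound the difference of $u_i(t+\tau,\cdot)$ and $w_i$ by $\Pi$, using the definition of $\hat u$. The terms in $\E[J-J']$ cancel by the choice of $p$. This gives a constant $C_*$, independent of $\eps$, such that
\begin{align*}
\hat u_i(t,x')-(Sw)_i(x')&\le C_*\varrho^\alpha\Nc-|\eps|(\Nc-\tau)&&\text{if }\eps<0,\\
(Sw)_i(x')-\hat u_i(t,x')&\le C_*\varrho^\alpha\Nc-|\eps|(\Nc-\tau)&&\text{if }\eps>0 .
\end{align*}
We choose $|\eps|=C_*\varrho^\alpha$, which is at most $\eps_0$ for $c_1$ small. Both right sides then equal $C_*\varrho^\alpha\tau$. Since $|\hat u(T,\cdot)-g|\le C\varrho^\alpha$, iterating \eqref{stab} gives $\bar v^{n,\tau}\ge\hat u-C\varrho^\alpha$ for $\eps<0$, and $\bar v^{n,\tau}\le\hat u+C\varrho^\alpha$ for $\eps>0$. In both cases $|\hat u-v^n|\le C\varrho^\alpha$ by Lemma \ref{shift}, which concludes the proof.
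\end{proof}

Theorems \ref{rate} and \ref{disc} together give the total error.

\begin{Corollary}
Assume {\bf(H0)}, {\bf(H3)} and \eqref{alpha}. For $\tau$ small and $n=\lfloor(c_1/\tau)^{1/2}\rfloor$, we have at all grid times $t<T$
\[
|v-\bar v^{n,\tau}|(t,x)\le C\big[\tau^{\alpha/4}|\log\tau|^{\alpha/2}+e^{-c(T-t)/\sqrt\tau}\big].
\]
If $g$ is compatible, the right side can be replaced by $C\tau^{\alpha/4}$.
\end{Corollary}

\begin{Remark}
Suppose that at the grid time $t$ the expectations $\bar y_j$ and $\sqrt\tau\,\bar z_i$ are computed with a uniform error at most $e_t$. Since $n\sqrt\tau\le1$, one step of the scheme changes by at most $Ce_t$. By \eqref{stab}, the output changes by at most $C\sum_te_t$, with $C$ independent of $n$. This does not cover least squares regression, whose errors are usually controlled only in $L^2$. We also do not know whether the order $\alpha/4$ in $\tau$ is optimal for gradient dependent constraints.
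\end{Remark}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Barles, G. (1991). A weak Bernstein method for fully nonlinear elliptic equations. \emph{Differential Integral Equations} 4.
\item Barles, G., Buckdahn, R., Pardoux, E. (1997). Backward stochastic differential equations and integral-partial differential equations. \emph{Stochastics Stochastics Rep.} 60.
\item Bernhart, M., Pham, H., Tankov, P., Warin, X. (2012). Swing options valuation: a BSDE with constrained jumps approach. In \emph{Numerical Methods in Finance}, Springer. arXiv:1101.0975.
\item Bouchard, B. (2009). A stochastic target formulation for optimal switching problems in finite horizon. \emph{Stochastics} 81.
\item Bouchard, B., Elie, R., Moreau, L. (2018). Regularity of BSDEs with a convex constraint on the gains-process. \emph{Bernoulli} 24. arXiv:1409.5369.
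\item Chassagneux, J.-F., Richou, A. (2016). Numerical simulation of quadratic BSDEs. \emph{Ann. Appl. Probab.} 26.
\item Crandall, M., Ishii, H., Lions, P.-L. (1992). User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.} 27.
\item Elie, R., Kharroubi, I. (2010). Probabilistic representation and approximation for coupled systems of variational inequalities. \emph{Statist. Probab. Lett.} 80. arXiv:0909.0998.
\item El Karoui, N., Kapoudjian, C., Pardoux, E., Peng, S., Quenez, M.-C. (1997). Reflected solutions of backward SDE's, and related obstacle problems for PDE's. \emph{Ann. Probab.} 25.
\item Gassiat, P., Kharroubi, I., Pham, H. (2012). Time discretization and quantization methods for optimal multiple switching problem. \emph{Stochastic Process. Appl.} 122.
\item Hamad\`ene, S., Morlais, M.-A. (2013). Viscosity solutions of systems of PDEs with interconnected obstacles and switching problem. \emph{Appl. Math. Optim.} 67. arXiv:1104.2689.
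\item Ishii, H., Koike, S. (1991). Viscosity solutions for monotone systems of second-order elliptic PDEs. \emph{Comm. Partial Differential Equations} 16.
\item Jakobsen, E. R. (2006). On error bounds for monotone approximation schemes for multi-dimensional Isaacs equations. \emph{Asymptot. Anal.} 49. arXiv:math/0409389.
\item Kharroubi, I., Ma, J., Pham, H., Zhang, J. (2010). Backward SDEs with constrained jumps and quasi-variational inequalities. \emph{Ann. Probab.} 38.
\item Kobylanski, M. (2000). Backward stochastic differential equations and partial differential equations with quadratic growth. \emph{Ann. Probab.} 28.
\item Krasovskii, N. N., Subbotin, A. I. (1988). \emph{Game-Theoretical Control Problems}. Springer.
\item Labart, C., Morlais, M.-A. (2026). Numerical scheme for optimal switching problem based on randomization. arXiv:2612.24959.
\item Pardoux, E., Peng, S. (1992). Backward stochastic differential equations and quasilinear parabolic partial differential equations. \emph{Lect. Notes Control Inf. Sci.} 176.
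\item Pardoux, E., Pradeilles, F., Rao, Z. (1997). Probabilistic interpretation of a system of semi-linear parabolic partial differential equations. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33.
\item Perninge, M. (2022). Probabilistic representation of viscosity solutions to quasi-variational inequalities with non-local drivers. arXiv:2210.02417.
\item Reisinger, C., Zhang, Y. (2020). Error estimates of penalty schemes for quasi-variational inequalities arising from impulse control problems. \emph{SIAM J. Control Optim.} 58. arXiv:1901.07841.
\item Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6.
\end{list}}

\end{document}
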